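# Small Eigenvalues, Hard Equilibria: A Query Lower Bound Beyond Nonexpansive Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus equilibrium (CE) describes a reconstruction as a fixed point of a map $T$ built from data fitting operators and denoisers. Buzzard, Chan, Sreehari, and Bouman proved global convergence of a preconditioned Mann iteration when $T$ is nonexpansive. For other maps, they proved local convergence of Mann iteration from the eigenvalues of the Jacobian alone.

We show that no positive bound on the spectral radius yields an efficient global method once any fixed amount of expansion is allowed. Fix $0<r<1<L$. Consider smooth maps of $\mathbb R^n$ whose Jacobian has Euclidean norm at most $L$ and spectral radius at most $r$ at every point, and whose unique fixed point lies in the unit ball. Higher derivatives are unrestricted. For large $n$, every randomized algorithm needs more than $2^{n^\alpha}$ queries in the worst case to reduce the residual to a constant $\delta$, even if each query returns derivatives of all orders. Here $\alpha>0$ depends on $r$ and $L$, and $\delta>0$ depends only on $L$. For $L=1$, in contrast, $\lceil4/\delta^2\rceil$ evaluations suffice in every dimension.

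A bound of the same form holds for CE problems with two agents, one of which is the proximal map of a quadratic.

## 1. Introduction

Many image denoisers are not proximal maps, so reconstructions that use them need not minimize a cost function. Consensus equilibrium [4] defines such reconstructions through equations. The agents $F_1,\dots,F_N$ are stacked into a map $\mathbf F$, and a linear map $\mathbf G$ replaces each block of a vector by the weighted average of the blocks. The CE equation $\mathbf F(\mathbf v)=\mathbf G(\mathbf v)$ holds exactly at the fixed points of
$$\mathbf T=(2\mathbf G-\mathbf I)(2\mathbf F-\mathbf I).$$

If $\mathbf T$ is nonexpansive and has a fixed point, the Mann iteration $\mathbf v\mapsto(1-\rho)\mathbf v+\rho\mathbf T(\mathbf v)$, with $0<\rho<1$, converges from every starting point. To treat expansive maps, [4] turns from the norm of the Jacobian to its spectrum. If all eigenvalues at a fixed point have real part less than 1, then Mann iteration converges locally for a suitable $\rho$. That paper also proposes Newton and Newton–Krylov methods for expansive problems.

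A spectral bound that holds at every point has strong global consequences. For a smooth Lipschitz map, a uniform bound $r<1$ on the spectral radius implies that there is exactly one fixed point. It also implies that every Newton step is defined, and that the squared residual has no other stationary point.

**Question:** If the Jacobian has small eigenvalues everywhere and the map is only slightly expansive, can some algorithm find the equilibrium efficiently?

For linear denoisers, spectral stability does settle convergence; see [2] for recent work. For nonlinear maps, the analogous assertions about iterations and flows are the LaSalle and Markus–Yamabe conjectures, which are false in general [6, 7]. Even polynomial vector fields on $\mathbb R^3$ with everywhere stable Jacobian can have periodic orbits [5]. These examples defeat particular dynamics, but they leave open the use of other algorithms.

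The closest results that apply to all algorithms concern Lipschitz maps. Hirsch, Papadimitriou, and Vavasis [14] proved an exponential query lower bound in the maximum norm for Lipschitz constants above 1. Euclidean versions are due to Rubinstein [18] and Attias et al. [1]. These results impose no bound below 1 on the spectral radius. Diakonikolas [8] identifies tractable classes of expansive maps, using conditions on distances. Recent lower bounds for methods with higher derivatives [15] and for $\ell_p$ norms [9] concern contractive and nonexpansive maps.

In this paper we answer the question in the negative, for every positive bound on the spectral radius and every Lipschitz constant above 1. At a fixed accuracy, the worst-case number of queries grows at least like $2^{n^\alpha}$. To our knowledge, this is the first superpolynomial lower bound under these two constraints. As in [14], no bound is placed on second derivatives, and our examples use this freedom.

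The construction has two parts. We first build a diffeomorphism that is hard to invert even when the algorithm can evaluate a path of diffeomorphisms joining it to the identity. We then use this path to add variables that make all eigenvalues small while keeping the problem hard.

## 2. Equilibria under a Spectral Condition

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $D$ denotes the Jacobian, and smooth means $C^\infty$. The *jet* of a map at a point consists of its value and its derivatives of all orders there.

### 2.1. A Lower Bound for All Algorithms

Let $0<r<1\le L$. Suppose that $T:\mathbb R^n\to\mathbb R^n$ is smooth and that, for every $v$,
$$\|DT(v)\|\le L,\qquad\text{all eigenvalues of }DT(v)\text{ have modulus at most }r.\tag{1}$$
Every invertible $n\times n$ matrix satisfies
$$\|A^{-1}\|\le\|A\|^{n-1}/|\det A|.\tag{2}$$
Hence $(I-DT)^{-1}$ is uniformly bounded. Hadamard's theorem [16] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a global diffeomorphism. So $T$ has exactly one fixed point $v^*$.

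Let $\mathcal T_n(r,L)$ be the class of maps satisfying (1) and $\|v^*\|\le1$. An algorithm may choose query points anywhere in $\mathbb R^n$, adaptively and at random. Each query returns the jet of $T$, and all other computation is free.

**Theorem 2.1.** *There is an absolute constant $c>0$, and for each $L>1$ there is $\delta>0$, with the following property. Let $0<r<1$, put*
$$\alpha=c\,\frac{\log L}{\log(L/r)},$$
*and let $n\ge n_0(r,L)$. For every randomized algorithm that makes at most $2^{n^\alpha}$ queries, there is $T\in\mathcal T_n(r,L)$ for which the output $v$ satisfies*
$$\Pr\big[\|T(v)-v\|\le\delta\big]\le2^{-n^\alpha}.$$

The proof is given in Section 3. Since $\|T(v)-v\|\le(1+L)\|v-v^*\|$, it is equally hard to come within $\delta/(1+L)$ of the fixed point. The theorem covers Mann iteration with any preconditioner, as well as Newton, Newton–Krylov, and continuation methods.

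The threshold $L=1$ is sharp. For $L=1$, Mann iteration with $\rho=1/2$ and $v^0=0$ has nonincreasing residuals whose squares sum to at most 4. It therefore reaches residual $\delta$ within $\lceil4/\delta^2\rceil$ evaluations. For fixed $L>1$ and $\delta$, searching a net of the unit ball takes $2^{O(n)}$ evaluations.

### 2.2. Consensus Equilibrium with Two Agents

**Corollary 2.2.** *For each $\epsilon\in(0,1)$ there are $\alpha,\delta>0$ such that, for all large $n$, there is a family of CE problems with two equally weighted agents on $\mathbb R^n$ and the following properties.*

1. *$F_1$ is the proximal map of a fixed strongly convex quadratic. $F_2$ is smooth, and all eigenvalues of $DF_2$ lie within $\epsilon$ of $1/2$ at every point.*
2. *$\mathbf T$ is $(1+\epsilon)$-Lipschitz, and $D\mathbf T$ has spectral radius at most $\epsilon$ at every point. The unique fixed point has norm at most 3.*
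3. *Every randomized algorithm that queries at most $2^{n^\alpha}$ jets of the agents achieves $\|\mathbf F(\mathbf v)-\mathbf G(\mathbf v)\|\le\delta$ with probability at most $2^{-n^\alpha}$ on some member of the family.*

*Proof.* Choose $\kappa\in(1/2,1)$ and $L>1$ with $L/\kappa\le1+\epsilon$. For $T\in\mathcal T_n(\kappa\epsilon^2,L)$, set
$$F_1(v)=\tfrac12(1+\kappa)v,\qquad F_2(v)=\tfrac12\big(v+T(v)/\kappa\big).$$
Then $F_1$ is the proximal map of $\frac{1-\kappa}{2(1+\kappa)}\|v\|^2$. The map $2\mathbf G-\mathbf I$ exchanges the two blocks, so $\mathbf T(v_1,v_2)=(T(v_2)/\kappa,\ \kappa v_1)$. The square of its Jacobian is $\operatorname{diag}(DT(v_2),DT(v_2))$, and its fixed point is $(v^*/\kappa,v^*)$. This gives the first two properties. The third follows from Theorem 2.1 and
$$\|T(v_2)-v_2\|\le\sqrt2\,\|\mathbf T(\mathbf v)-\mathbf v\|=2\sqrt2\,\|\mathbf F(\mathbf v)-\mathbf G(\mathbf v)\|.\qquad\square$$

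## 3. Constructing the Hard Maps

The usual way to hide a fixed point is to alter a known map inside a long winding tube [14]. Condition (1) obstructs this. Suppose that $T$ and $T_0$ satisfy (1) and agree outside a set $U$ containing the fixed point $v^*$ of $T$. For $0\le t\le1$, both $I-tT$ and $I-tT_0$ are bijections, so they map $U$ onto the same set. Thus $U$ contains the curve
$$t\mapsto(I-tT_0)^{-1}\big((1-t)v^*\big),$$
which joins the two fixed points. For affine $T_0$, this is a rational curve of degree at most $n$.

We use a binary tree in place of a tube. Its depth is $m$, but an algorithm must discover its $2^m-1$ internal nodes in order. The four lemmas below turn this tree into a map in $\mathcal T_n(r,L)$; their proofs are in the appendix. Constants written as $C$ or $O(\cdot)$ are absolute, and $C_L$ depends only on $L$.

### 3.1. Shears That Hide One Another

**Lemma 3.1.** *For each $m\ge2$ there are $\ell=e^{-O(m^2)}$ and a probability distribution on tuples $(S_1,\dots,S_m)$ of smooth diffeomorphisms of $\mathbb R^3$ with the following properties. Write $S=S_m\circ\dots\circ S_1$.*

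*(a) At every point, $(DS_j-I)^2=0$ and $\|S_j(y)-y\|\le1$. The first and second derivatives of $S_j$ are bounded by $e^{O(m^2)}$.*

*(b) Let a shear query at $y$ return the jets at $y$ of all partial compositions $S_j\circ\dots\circ S_1$. An algorithm that makes at most $2^m-2$ shear queries outputs a point with $\|S(y)\|\le\ell$ with probability at most $2^{-m}$.*

To undo the last shear, an algorithm must invert the earlier shears once to learn its direction, and again to reach its preimage. Dodis and Puniya [10] found a related recursion for discrete Feistel networks whose intermediate values are public.

### 3.2. From High Precision to Fixed Accuracy

Lemma 3.1 involves a tiny accuracy and a huge Lipschitz constant. We make both of them constant while retaining a path to the identity.

A *chain of size $B$* is a sequence of smooth maps $\Psi_0=\mathrm{id},\Psi_1,\dots,\Psi_J$ of $\mathbb R^d$, with $d,J\le B$ and bounded second derivatives, such that at every $x$:

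- $\|D\Psi_j(x)\|$, $\|D\Psi_j(x)^{-1}\|$, and $\|\Psi_j(0)\|$ are at most $e^B$;
- $N_j(x)=D\Psi_j(x)D\Psi_{j-1}(x)^{-1}-I$ has spectral radius at most $1/2$.

**Lemma 3.2.** *For large $m$, each tuple in Lemma 3.1 determines a chain of size $B=m^7$. The numbers $d$ and $J$ and the bound on second derivatives depend only on $m$. The last map $\Phi=\Psi_J$ has the following properties.*

*(a) $\Phi$ is $C$-Lipschitz and has a zero of norm at most 3.*

*(b) There is a map $y:\mathbb R^d\to\mathbb R^3$, depending only on $m$, such that $\|\Phi(x)\|\le10^{-3}$ implies $\|S(y(x))\|\le\ell$. The shear query at $y(x)$ determines the jets at $x$ of all $\Psi_j$.*

The proof encodes a large region of $\mathbb R^3$ by nearly orthogonal vectors. The use of codes to obtain constant Euclidean accuracy comes from [18].

### 3.3. Moving the Spectrum

The spectral condition says that $I-t\,DT(v)$ is invertible for all $t$ in a complex disk. We first obtain this property with a polynomial $P(t,v)$ in place of $tT(v)$.

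**Lemma 3.3.** *Take a chain from Lemma 3.2 with $m$ large. Let $\Lambda=B^{13}$, and let $R$ be an integer with $2\le R\le e^B$. There is a polynomial $P(t,v)=\sum_{l=1}^kt^lP_l(v)$ with smooth coefficients $P_l:\mathbb R^k\to\mathbb R^k$, where $d\le k\le(BR)^C$, such that the following hold. Here $x$ denotes the first $d$ coordinates of $v$.*

*(a) $I-D_vP(t,v)$ is invertible for all $v$ and all complex $t$ with $|t|\le R$.*

*(b) $\|DP_l(v)\|\le\Lambda^l$, $\|P_l(0)\|\le\Lambda^l$, and $\|D_vP(1,v)\|\le C$.*

*(c) $\|\Phi(x)\|\le\|v-P(1,v)\|+e^{-B}$.*

*(d) If $v=P(1,v)$, then $\|v\|\le C$ and $\|\partial_tP(1,v)\|\le C/R$.*

*(e) The jets of the $P_l$ at $v$ are determined by $m$, $R$, $v$, and the jets of the $\Psi_j$ at $x$.*

The chain supplies invertibility for real $t$. We pass to complex $t$ through small, fast oscillations, in the manner of convex integration [12]. Define
$$\kappa(t,\theta)=\Big(\frac{t^2}{2R}-4R\Big)\sin\theta+\frac t2\sin2\theta.$$
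With $\tau=-4R\cos\theta$, differentiation gives
$$\partial_\theta\kappa=\Big(1-\frac{t\cos\theta}{2R}\Big)(\tau-t).\tag{3}$$

A toy model shows how this is used. Start with multiplication by $1+t^2(a+bt)$, add one variable $z$, and consider
$$(x,z)\mapsto\Big([1+t^2(a+bt)]x+\frac{tb}{\omega}\kappa(t,\omega z),\ \ z-tx-\frac{t\sin\omega z}{2R\omega}\Big).$$
For large $\omega$, the first component is nearly unchanged. By (3), however, the Jacobian determinant is
$$\Big(1-\frac{t\cos\omega z}{2R}\Big)\big(1+t^2(a+b\tau)\big),\qquad\tau=-4R\cos\omega z.$$
The first factor has no zero in $|t|\le R$. In the second, one occurrence of the complex number $t$ has become the real number $\tau$. The proof repeats this substitution in a matrix polynomial that is small on a real interval.

### 3.4. Returning to a Single Map

**Lemma 3.4.** *For each $L>1$ there are $p_0$ and $C_L$ with the following property. Let $P$ be as in Lemma 3.3, and let $p$ be an integer with $p_0\le p\le R$ and $\Lambda^{1/p}\le L^{1/4}$. Then there is a smooth map $T$ of $\mathbb R^{n'}$, with $n'\le C_Lpk^2$, that satisfies (1) with $r=R^{-1/p}$ and whose fixed point has norm at most $C_L$. If $v$ denotes the first $k$ coordinates of $w$, then*
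$$\|v-P(1,v)\|\le C_L\|T(w)-w\|,$$
*and the jet of $T$ at $w$ is determined by $w$ and the jets of the $P_l$ at $v$.*

This is a companion linearization, related to the addition of variables in [3]. Its large terms pass through a difference that vanishes at equilibrium, as in the washout filters of control theory [13].

*Proof of Theorem 2.1.* For large $m$, apply the four lemmas with
$$p=\max\{p_0,\lceil4\log\Lambda/\log L\rceil\},\qquad R=\max\{2,p,\lceil r^{-p}\rceil\}.$$
This choice is not circular, because $\Lambda$ does not depend on $R$. For $m\ge m_0(r,L)$ we have $p\le C\log m/\log L$. Hence $R\le e^B$ and
$$n'\le m^{C_1\log(L/r)/\log L}$$
for an absolute constant $C_1$.

Given large $n$, take the largest $m$ for which this bound is at most $n$. Replace $T(w)$ by $T(C_Lw)/C_L$, and extend it by the zero map in the remaining $n-n'$ coordinates. The result lies in $\mathcal T_n(r,L)$.

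Set $\delta=1/(2000C_L^2)$. A point with residual at most $\delta$ gives a point $x$ with
$$\|\Phi(x)\|\le C_L^2\delta+e^{-B}\le10^{-3},$$
and hence a point $y$ with $\|S(y)\|\le\ell$. Each query to $T$ can be answered with one shear query. By Lemma 3.1, an algorithm with at most $2^m-2$ queries succeeds with probability at most $2^{-m}$ on a random instance, and therefore on some fixed instance. With $c=1/(2C_1)$ we have $n^\alpha\le m-1$ for large $n$, which completes the proof. $\square$

## 4. Conclusion

Eigenvalues govern the local convergence of Mann iteration, and a uniform spectral bound below 1 makes the equilibrium of a smooth Lipschitz map unique. We showed that for every fixed $r>0$ and $L>1$, finding this equilibrium to constant accuracy still takes at least $2^{n^\alpha}$ queries in the worst case. Efficient global guarantees for expansive CE problems therefore need further assumptions on the agents.

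Three questions remain. Our lower bound does not match the upper bound $2^{O(n)}$. It does not cover nilpotent Jacobians, which correspond to $r=0$. Finally, our maps have very large second derivatives, and we do not know the complexity when those derivatives are polynomially bounded.

## Appendix: Proofs

We use two facts about real polynomials.

- **Markov inequalities** [17]. If $\deg f\le g$ and $|f|\le1$ on $[-1,1]$, then $|f''|\le g^4$ there, and the coefficient of $t^l$ has modulus at most $g^l$. By duality, both bounds also hold for vector and matrix coefficients.
- **Approximation of the sign function** [11]. For $0<a,\eta<1/2$, there is a polynomial of degree $O(a^{-1}\log(1/\eta))$ that is bounded by 1 on $[-1,1]$ and is within $\eta$ of $\operatorname{sign}t$ for $a\le|t|\le1$.

### Proof of Lemma 3.1

**Construction.** Consider the tree of binary strings $\sigma$ of length at most $m$. The *level* of $\sigma$ is $m-|\sigma|$. Strings of positive level are *nodes*, and the others are *leaves*. Give each node an independent uniform unit vector $u_\sigma\in\mathbb R^3$, and set
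$$c_\emptyset=0,\qquad c_{\sigma0}=c_\sigma,\qquad c_{\sigma1}=c_\sigma-u_\sigma.$$
Put $w=2^{-4m}$, $\ell_j=w^{j+1}$, and $\ell=\ell_m/2$. The *tube* of a node of level $j$ is the closed $\ell_j$-neighborhood of the line $A_\sigma=c_\sigma+\mathbb Ru_\sigma$. Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Define
$$S_j(y)=y+\sum_{\sigma\text{ of level }j}\beta\big(\operatorname{dist}(y,A_\sigma)/\ell_j\big)u_\sigma.\tag{4}$$

Let $\mathcal D$ be the event that tubes of the same level are disjoint. A uniform unit vector lies in a given ball of radius $a$ with probability at most $a^2$. For distinct nodes $\sigma,\sigma'$ of the same level, $c_\sigma-c_{\sigma'}$ is $\pm u_\pi$ plus an independent vector, where $\pi$ is their longest common prefix. So its norm exceeds $w$ except with probability $w^2$.

The common unit normal of $u_\sigma$ and $u_{\sigma'}$ is uniform and independent of this difference. Its component in a fixed direction is uniform on $[-1,1]$. Thus the two lines are within distance $2w^2$ with probability at most $w^2+2w$. A union bound gives $\Pr(\mathcal D^c)\le\frac32\,4^{-m}$.

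On $\mathcal D$, each $S_j$ slides points along the tubes and preserves their distance to the axis. This gives (a). The required distribution is the one conditioned on $\mathcal D$. We work with the unconditioned distribution until the last step.

**Truncated answers.** Number the nodes $1,\dots,2^m-1$ so that each node follows its $0$-subtree and precedes its $1$-subtree. Number the leaves $0,\dots,2^m-1$ lexicographically. Write $c_a,u_a$ for the data of node $a$. Then:

- $c_a$ depends only on $u_1,\dots,u_{a-1}$;
- the point assigned to leaf $a\ge1$ is $c_a-u_a$;
- the last leaf in the $0$-subtree of node $a$ is leaf $a-1$.

We may assume that the algorithm is deterministic and that its output is one further query. Run it with modified answers: at query $i$, keep only nodes $1,\dots,i$ in (4). Let $y_0$ be this query and $y_1,\dots,y_m$ its successive images under the truncated shears. Then $y_0$ depends only on $u_1,\dots,u_{i-1}$, and the other $y_j$ depend only on $u_1,\dots,u_i$.

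For each $i$, exclude the following events.

1. $\|y_0-(c_a-u_a)\|\le\ell_0/2$ for a node $a\ge i$.
2. For a node $a>i$ of level $j$, the point $y_{j-1}$ lies in its tube, but $\|y_{j-1}-c_a\|>\ell_{j-1}/2$.

Condition on $u_1,\dots,u_{a-1}$. For fixed $i$ and $a$, the first event has probability at most $w^2$. The second requires the angle between $u_a$ and a fixed line to have sine at most $2w$, which has probability at most $4w^2$. Together with $\mathcal D^c$, all excluded events have probability at most $2\cdot4^{-m}$. Assume that none occurs.

**The truncation is not detected.** Fix $i$. Call a string $\sigma$ of level $j$ *reached* if $\|y_j-c_\sigma\|\le\ell_j/2$, and *late* if its subtree contains a leaf numbered at least $i$. We claim that no late string is reached.

Suppose that a late node $\sigma$ is reached. If its number is at most $i$, then disjointness and invariance of the tubes give $y_{j-1}=y_j-u_\sigma$. So $\sigma1$ is reached, and it is late because it contains the last leaf under $\sigma$. If its number exceeds $i$, then $y_{j-1}=y_j$, and $\sigma0$ is both reached and late. Descending in this way produces a reached leaf numbered at least $i$, which is event 1. This proves the claim.

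If $y_{j-1}$ lay in the tube of an omitted node $\sigma$ of level $j$, the exclusion of event 2 would make the late string $\sigma0$ reached. So the trajectory avoids each omitted tube at the relevant level, and the truncated jets equal the true jets. By induction, the modified run is the true run. The root is late for every $i\le2^m-1$, so the output satisfies $\|S(y_0)\|>\ell$. After conditioning on $\mathcal D$, the success probability is at most $4\cdot4^{-m}\le2^{-m}$. $\square$

### Proof of Lemma 3.2

Choose $M=e^{O(m^3)}$, with $M\ge2$, so that $f(s)=S(s/M)/\ell$ is 1-Lipschitz for every tuple. Since $S$ moves points by at most $m$, the zero $s^*$ of $f$ has norm at most $M_1=mM$.

**Encoding.** Let $\mathcal I=\{i\in\mathbb Z^3:\|i\|\le4M_1\}$. Random signs and Hoeffding's inequality give unit vectors $a_i\in\mathbb R^{d-3}$, $i\in\mathcal I$, with pairwise inner products of modulus at most $0.01$ and with $d=O(m^3)$. Take a smooth partition of unity $\eta_i(s)=\eta(s-i)$, $i\in\mathbb Z^3$, with $\eta$ supported in $(-1,1)^3$. Define an encoder and a decoder by
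$$\gamma(s)=\sum_{i\in\mathcal I}\eta_i(s)a_i,\qquad
\xi(z)=\frac{\sum_{i\in\mathcal I}\pi(i)\,\omega(\langle z,a_i\rangle)}{\psi\big(\sum_{i\in\mathcal I}\omega(\langle z,a_i\rangle)\big)}.$$
The auxiliary functions are chosen as follows.

- $\pi$ is $C$-Lipschitz, equals the identity for $\|s\|\le2M_1$, and vanishes for $\|s\|\ge3M_1$.
- $\omega:\mathbb R\to[0,1]$ is smooth, vanishes below $0.04$, and equals 1 above $0.08$.
- $\psi\ge1/2$ is smooth, with $\psi(u)=u$ for $u\ge1$.

We have $\|\gamma\|\le1$, $\|D\gamma\|\le C$, and $\|D\xi\|\le e^{O(m^3)}$ everywhere. We also claim that
$$\|D\xi(z)\|\le C\ \text{ if }\|z-\gamma(s)\|\le0.02\text{ for some }s,\qquad\|\xi(\gamma(s^*))-s^*\|\le2.\tag{5}$$
For such $z$, we have $|\langle z,a_i\rangle-\eta_i(s)|\le0.03$. So near $z$ only the indices with $\eta_i(s)\ne0$ contribute. There are at most eight of them, all within distance 2 of $s$.

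If $\|s\|\ge3M_1+2$, then $\xi$ vanishes near $z$. Otherwise one index in $\mathcal I$ has $\eta_i(s)\ge1/8$, and its weight $\omega$ equals 1 near $z$. Then $\xi$ is locally a weighted average of at most eight vectors at mutual distance $O(1)$, with total weight at least 1. This proves the first bound. The second follows because $\pi(i)=i$ for the indices near $s^*$.

For $x=(u,z)\in\mathbb R^3\times\mathbb R^{d-3}$, put
$$s=u+\xi(z),\qquad e=z-\gamma(s),\qquad q=f(s),\qquad y(x)=s/M.$$
The map $x\mapsto(q,e)$ has Jacobian norm at most some $A_1=\exp(O(m^3))$ everywhere. By (5), the norm is at most $C$ where $\|e\|\le0.02$.

**The map $\Phi$.** Let $\varepsilon=1/(A_1+10M_1)$, and fix a unit vector $b\in\mathbb R^3\times\{0\}$. Set
$$\sigma(q)=\frac q{\sqrt{1+\|q\|^2}}+\varepsilon q,\qquad\zeta=(\sigma(q),e)+b,\qquad
\Phi(x)=(\varepsilon+\chi(\zeta))\zeta-(1+\varepsilon)b.$$
Here $\chi$ is a product of two fixed smooth cutoffs with values in $[0,1]$. The first is a nondecreasing function of $\|\zeta\|$ that vanishes near 0 and equals 1 for $\|\zeta\|\ge1/2$. The second is a function of $\big\|\zeta/\|\zeta\|-b\big\|$ that equals 1 below $1/400$ and vanishes above $1/200$. Let $\mathcal C$ be the closed cone on which this quantity is at most $1/200$.

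The map $\zeta\mapsto(\varepsilon+\chi)\zeta$ has Jacobian $(\varepsilon+\chi)I+\zeta\nabla\chi^{\mathsf T}$. Its norm is at most $C$, and its inverse has norm at most $C\varepsilon^{-2}$. Its eigenvalues are real and at least $\varepsilon$, since $\chi$ is nondecreasing along rays. The matrix $D\sigma$ is symmetric, with eigenvalues between $\varepsilon$ and $\varepsilon+(1+\|q\|^2)^{-1/2}$.

We check that $\|D\Phi\|\le C$ in three cases.

1. If $\zeta\notin\mathcal C$, then $\|D\Phi\|\le2\varepsilon A_1\le2$.
2. If $\zeta\in\mathcal C$ and $\|\zeta\|\le4$, then $\|e\|\le0.02$, and (5) applies.
3. If $\zeta\in\mathcal C$ and $\|\zeta\|>4$, then $\|\sigma(q)\|\ge2$, so $\|q\|\ge1/\varepsilon$ and $\|D\sigma(q)\|\le2\varepsilon$. Also $\|s\|\ge\|q\|-M_1\ge9M_1$, so $e=z$ locally. Hence $\|D_x\zeta\|\le2\varepsilon A_1+1\le3$.

The point with $z=\gamma(s^*)$ and $u=s^*-\xi(z)$ is a zero of $\Phi$, and its norm is at most 3. This proves (a).

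If $\|\Phi(x)\|\le10^{-3}$, then $\|\zeta\|\ge1/2$ and the direction of $\zeta$ is within $1/500$ of $b$. Thus $\chi(\zeta)=1$ and $\|\zeta-b\|\le10^{-3}$. It follows that $\|q\|\le1$, that is, $\|S(y(x))\|\le\ell$.

**The chain.** The map $\Phi$ is a composition of $m+6$ factors $Z_i$. In order, they are the shears defined by $\xi$ and $\gamma$, the scaling by $1/M$, the maps $S_j\times\mathrm{id}$, the scaling by $1/\ell$, and the two maps just described. Each factor has bounded second derivatives and a Jacobian with positive real eigenvalues. The quantities $\|DZ_i^{\pm1}\|$ and $\|Z_i(0)\|$ have a common bound $H=\exp(O(m^3))$.

Between consecutive partial compositions, insert the maps
$$\frac{\mathrm{id}+aZ_i}{1+a}\circ Z_{i-1}\circ\dots\circ Z_1,$$
where $a$ starts at $1/(5H)$ and grows by factors of $6/5$ until it exceeds $5H$. The partial compositions themselves correspond to $a=0$ and $a=\infty$.

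An eigenvalue $\mu\in[1/H,H]$ of $DZ_i$ gives the eigenvalue $(1+a\mu)/(1+a)$ of the interpolated factor. Consecutive values have ratio in $[5/6,6/5]$, including at both ends. So every $N_j$ has spectral radius at most $1/5$. There are $O(m^4)$ maps, and (2) bounds their inverse Jacobians by $\exp(O(m^6))$. They form a chain of size $m^7$ for large $m$. Only the factors $S_j$ depend on the instance, which proves the statement about jets. $\square$

### Proof of Lemma 3.3

Let $\mathcal R=[-4R,4R]$, and set
$$s=B^4,\qquad g=RB^{12},\qquad h=g^4,\qquad q=48dR^2g^8,\qquad K=d(1+Jq),\qquad k=K(1+h).$$
All of these are at most $(BR)^C\le e^{O(B)}$. Throughout, $B$ is large.

**Step 1: A polynomial path.** Choose disjoint intervals $I_1<\dots<I_J$ in $(0,1)$, each of length $1/(2J)$. Approximation of the sign function gives polynomials $u_j$ of degree $O(RJs)$ that map $\mathcal R$ into $[0,1]$. On $\mathcal R$, they are within $2^{-s}$ of 0 to the left of $I_j$ and within $2^{-s}$ of 1 to its right. Normalize them affinely so that $u_j(0)=0$ and $u_j(1)=1$, and put
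$$\varphi_j=(3u_j^2-2u_j^3)^B.$$
Then $\varphi_j$ is divisible by $t^{2B}$, with $\varphi_j(1)=1$ and $\varphi_j'(1)=0$. For each $t\in\mathcal R$, the numbers $\varphi_j(t)$ are within $CB2^{-s}$ of the entries of a vector $(\bar\varphi_j)$ of the form $(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$.

Write points of $\mathbb R^K$ as $\hat x=(x,x')$. Here $x'$ consists of $J$ groups of $q$ auxiliary blocks, each of dimension $d$. Define
$$\Psi(t,\hat x)=\Big(x+\sum_j\varphi_j(t)\big(\Psi_j(x)-\Psi_{j-1}(x)\big),\ x'\Big),\qquad M(t,x)=D_{\hat x}\Psi.$$
For $t\in\mathcal R$, the matrix $M$ is within $e^{O(B)}2^{-s}$ of
$$\operatorname{diag}\big((I+\bar\varphi_JN_J)\cdots(I+\bar\varphi_1N_1),\ I\big).\tag{6}$$

**Step 2: An approximate inverse of determinant 1.** We have $\|N_j\|\le2e^{2B}$. Cauchy's formula on the circle of radius $0.6$, together with (2), gives $\|N_j^i\|\le0.6^ie^{O(B^2)}$. Hence
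$$V_j=\Big(\sum_{i\ge0}(3/2)^{2i}(N_j^i)^{\mathsf T}N_j^i\Big)^{1/2}$$
depends smoothly on $N_j$ and satisfies $\|V_j^{\pm1}\|\le e^{O(B^2)}$. Since $N_j^{\mathsf T}V_j^2N_j\preceq\frac49V_j^2$, we have $\|V_jN_jV_j^{-1}\|\le2/3$.

We use the following polynomial form of Whitehead's lemma. For a square matrix $Y$, let
$$W(Y)=\begin{pmatrix}\sum_{l=0}^{2s-1}Y^l&-Y^s\\Y^s&I-Y\end{pmatrix}.$$
The blocks commute, so $\det W=1$, and $W^{-1}$ is also a polynomial in $Y$ of degree less than $2s$. Moreover, $W(0)=I$. If $\|Y\|\le3/4$, then $W(Y)$ is within $C(3/4)^s$ of $\operatorname{diag}((I-Y)^{-1},I-Y)$.

Fix $j$. Label the $x$-block by 0 and the blocks of the $j$th auxiliary group by $1,\dots,q$. Put
$$Y_i=-(1-i/q)\,\varphi_j(t)\,V_jN_jV_j^{-1},\qquad0\le i\le q.$$
For $0\le i<q$, let $W_i$ act as $W(Y_i)$ on blocks $i,i+1$. Let $\hat V_j$ act as $V_j$ on block 0. These matrices act as the identity on all other blocks. Define
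$$X_j=\hat V_j^{-1}\Big(\prod_{i\text{ even}}W_i\Big)\Big(\prod_{i\text{ odd}}W_i\Big)\hat V_j,\qquad X=X_1\cdots X_J.$$
Factors of equal parity act on disjoint blocks, so neither degrees nor approximation errors grow with $q$. We have $\det X=1$. The polynomials $X$, $X^{-1}$, and $XM$ have degree $O(RB^3s^2)\le g$, and each equals $I$ modulo $t^{2B}$.

For $t\in\mathcal R$, the matrix $X_j$ is within $e^{O(B^2)}(3/4)^s$ of a block diagonal matrix of norm $e^{O(B^2)}$. Its block 0 is $(I+\bar\varphi_jN_j)^{-1}$. Its block $i\ge1$ is $(I-Y_{i-1})(I-Y_i)^{-1}$, which is within $3/q$ of $I$.

Multiply these approximations and use (6). The total error is at most $e^{O(B^3)}(3/4)^s\le e^{-B^2}$. Thus, on $\mathcal R$, the matrix $XM-I$ is within $e^{-B^2}$ of a block diagonal matrix whose $d\times d$ blocks have norm at most $3/q$. In particular,
$$\|X^{-1}\|\le2\|M\|\qquad\text{on }\mathcal R.\tag{7}$$

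Write $XM=I+t^2E(t,x)$. By Taylor's formula and Markov's inequality, the maximum on $\mathcal R$ of each entry of $E$ is at most $g^4$ times that of the same entry of $XM-I$. So there is a fixed nonnegative matrix $\bar E$ with $|E_{ab}|\le\bar E_{ab}$ on $\mathcal R$ and
$$\|\bar E\|\le g^4\big(3d/q+Ke^{-B^2}\big)\le\frac{4dg^4}q=\frac1{12R^2g^4}.\tag{8}$$
Any matrix whose entries are bounded in modulus by those of $\bar E$ has norm at most $\|\bar E\|$.

**Step 3: Separating the occurrences of $t$.** There is a matrix polynomial $F(t_1,\dots,t_h;x)$ that is affine in each $t_j$, has total degree at most $g-2$, and satisfies
$$F(t,\dots,t;x)=E(t,x),\qquad|F_{ab}|\le2\bar E_{ab}\ \text{ on }\mathcal R^h.\tag{9}$$
Its coefficients are fixed linear functions of those of $E$.

To see this, rescale $\mathcal R$ to $[-1,1]$. The Bernstein operator is $\mathcal Bf(t)=\mathbb Ef(h^{-1}\sum_j\epsilon_j)$, where the $\epsilon_j$ are independent signs of mean $t$. It preserves the polynomials of degree at most $g-2$. On this space, Taylor's formula gives
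$$\|\mathcal Bf-f\|_\infty\le\frac{\|f''\|_\infty}{2h}\le\frac{\|f\|_\infty}2,$$
so $\|\mathcal B^{-1}\|\le2$. For each entry $f$ of $E$, take $\mathbb E(\mathcal B^{-1}f)(h^{-1}\sum_j\epsilon_j)$ as the entry of $F$, where $\epsilon_j$ now has mean $t_j$. This gives (9), and expanding with $\epsilon_j^2=1$ gives the degree bound.

**Step 4: Adding oscillations.** Let $v=(\hat x,z_1,\dots,z_h)$ with $z_j\in\mathbb R^K$, and put $\nu=1/(R\sqrt h)$. For frequencies $\omega_1,\dots,\omega_h$ to be chosen, write
$$\tau_{ja}=-4R\cos(\omega_jz_{ja}),\qquad1\le a\le K.$$
Let $\Gamma_j$ be the matrix whose $a$th column is the $a$th column of
$$(\partial_{t_j}F)(\tau_{1a},\dots,\tau_{j-1,a},t,\dots,t;x).$$
Applying $\kappa$ and $\sin$ coordinatewise, define the components of $P$ by
$$P_{\hat x}=\hat x-\Psi(t,\hat x)-\frac t\nu X^{-1}\sum_{j=1}^h\frac{\Gamma_j\,\kappa(t,\omega_jz_j)}{\omega_j},\qquad
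P_{z_j}=t\Big(\nu\hat x+\frac{\sin(\omega_jz_j)}{2R\omega_j}\Big).\tag{10}$$
This is a polynomial in $t$ of degree at most $k$ with no constant term.

Let $L_j=\operatorname{diag}_a\big(1-t\cos(\omega_jz_{ja})/(2R)\big)$. By (3), we have $I-D_vP=A+A'$, where the nonzero blocks of $A$ are
$$A_{\hat x\hat x}=M,\qquad A_{\hat xz_j}=\frac t\nu X^{-1}\Gamma_j\operatorname{diag}_a(\tau_{ja}-t)L_j,\qquad A_{z_j\hat x}=-t\nu I,\qquad A_{z_jz_j}=L_j.$$
The remainder $A'$ comes from differentiating $X^{-1}\Gamma_j$ with respect to $x,z_1,\dots,z_{j-1}$. Its coefficients as a polynomial in $t$ have norm at most
$$C_*\sum_j\frac{1+\omega_1+\dots+\omega_{j-1}}{\omega_j}.\tag{11}$$
The constant $C_*$ depends only on $m$ and $R$. Indeed, the coefficients of $X^{-1}$ and $F$ are smooth functions of the matrices $D\Psi_j(x)$. These range over a compact set and have uniformly bounded derivatives.

For $|t|\le R$, the diagonal entries of $L_j$ have modulus at least $1/2$. Since $F$ is affine in each variable, the following sum telescopes column by column:
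$$\sum_j\Gamma_j\operatorname{diag}_a(\tau_{ja}-t)=\hat F-E(t,x).$$
Here the $a$th column of $\hat F$ is that of $F(\tau_{1a},\dots,\tau_{ha};x)$. The Schur complement of the $z$-blocks in $A$ is therefore
$$M+t^2X^{-1}(\hat F-E)=X^{-1}(I+t^2\hat F).$$
All $\tau_{ja}$ lie in $\mathcal R$, so (8) and (9) give $\|t^2\hat F\|\le1/2$. Hence $|\det A|\ge2^{-k}$ on the whole complex disk. Since $\|A\|$ is bounded independently of the frequencies, so is $\|A^{-1}\|$, by (2).

Choose $\omega_1,\omega_2,\dots$ successively, each sufficiently large in terms of $m$, $R$, and its predecessors. By (11), we can arrange all of the following.

- $A+A'$ is invertible for $|t|\le R$.
- The norms of the coefficients of $A'$ sum to at most 1.
- At $t=1$, the terms of (10) containing $1/\omega_j$, and their $t$-derivatives, have total norm at most $e^{-B}$.

This proves (a). The frequencies do not depend on the instance, so (e) also holds.

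**Step 5: The remaining bounds.** By Markov's inequality, a polynomial of degree at most $g$ that is bounded by $H$ on $\mathcal R$ has $l$th coefficient of norm at most $HB^{12l}$.

By (7) and the chain bounds, $M$, $X^{-1}$, and $\Psi(t,0)$ have norm at most $e^{2B}$ on $\mathcal R$. Their constant terms have norm at most 1, and they have no terms of degree $1,\dots,2B-1$. So their $l$th coefficients have norm at most $(eB^{12})^l$ for every $l\ge0$.

Write the block row $(A_{\hat xz_j})_j$ as $tX^{-1}Z$. On $\mathcal R$, the entries of $\Gamma_j$ are bounded by those of $\bar E/(2R)$, and $|\partial_\theta\kappa|\le24R$. Thus
$$\|Z\|\le12\sqrt h\,\|\bar E\|/\nu\le1\qquad\text{on }\mathcal R.$$
Since $\deg Z\le g$, the $l$th coefficient of $tX^{-1}Z$ has norm at most $l(eB^{12})^{l-1}$. The $z$-rows of $D_vP$ equal $t$ times a matrix of norm at most $2/R$. Also, $P(t,0)=(-\Psi(t,0),0)$. Together these give the coefficient bounds in (b) with $\Lambda=B^{13}$. At $t=1$ we have $M=\operatorname{diag}(D\Phi,I)$, so (7) gives $\|D_vP(1,v)\|\le C$.

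The $x$-component of $v-P(1,v)$ is within $e^{-B}$ of $\Phi(x)$, which proves (c).

By Hadamard's theorem, $\Phi$ has a global inverse, which is $e^B$-Lipschitz. If $v=P(1,v)$, it follows that $\|x\|\le4$. Formula (10) and $e^{-B}\le1/R$ then give $\|x'\|\le1$ and $\|(z_j)_j\|\le C/R$. Finally, $\partial_t\Psi(1,\hat x)=0$ and $\partial_tP_{z_j}(1,v)=z_j$. This proves (d). $\square$

### Proof of Lemma 3.4

Let $\lambda=\sqrt L$, $\eta=(L-\lambda)/4$, and $P^*=P(1,\cdot)$. For an integer $p_0\ge3$ to be fixed below, write
$$P(t^p,v)=t^{p_0}P^*(v)+(1-t)\sum_it^iH_i(v),\qquad H_i=\sum_{l\le i/p}P_l-\mathbf 1_{\{i\ge p_0\}}P^*,\tag{12}$$
where $P_l=0$ for $l>k$. Then $H_i=0$ for $i<p_0$ and for $i\ge pk$. Since $\Lambda^{1/p}\le\lambda^{1/2}$, Lemma 3.3(b) gives $\|DH_i\|\le C\lambda^{i/2}$.

Let $w=(v,a_1,\dots,a_{p_0-1},b_0,\dots,b_{pk})$, with all blocks in $\mathbb R^k$, and put $b_{pk+1}=0$. Define $T$ by the simultaneous updates
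$$\begin{aligned}
v&\mapsto\lambda a_1+\eta(b_1-b_0),\\
a_i&\mapsto\lambda a_{i+1}&&(1\le i<p_0-1),\\
a_{p_0-1}&\mapsto\lambda^{1-p_0}P^*(v),\\
b_0&\mapsto b_1,\\
b_i&\mapsto\lambda b_{i+1}+\eta^{-1}\lambda^{1-i}H_{i+1}(v)&&(1\le i\le pk).
\end{aligned}$$
The statements about dimension and jets follow from this definition.

**Lipschitz constant.** The shifts between blocks form a linear map of norm $\lambda$. The term $\eta(b_1-b_0)$ has norm $\sqrt2\,\eta$. The remaining terms have Lipschitz constant at most
$$C\lambda^{1-p_0}+C\eta^{-1}\sum_{i\ge p_0-1}\lambda^{(3-i)/2}.$$
Choose $p_0=p_0(L)$ so that this is at most $\eta$. Then $\|DT\|\le\lambda+3\eta\le L$.

**Spectrum.** Suppose that $\dot w=t\,DT(w)\dot w$ for a complex number $t$ with $|t|\le R^{1/p}$. The rows for the auxiliary blocks express those blocks linearly in terms of $\dot v$. In particular,
$$\lambda\dot a_1=t^{p_0-1}DP^*\dot v,\qquad\eta\dot b_1=\sum_{i\ge1}t^iDH_{i+1}\dot v,\qquad\dot b_0=t\dot b_1.$$
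Substituting into the first row and using (12) gives $\dot v=D_vP(t^p,v)\dot v$. By Lemma 3.3(a), $\dot v=0$, and hence $\dot w=0$. So every eigenvalue of $DT(w)$ has modulus less than $R^{-1/p}$.

**Residual.** Let $\varepsilon=\|T(w)-w\|$. The row for $b_0$ gives $\|b_1-b_0\|\le\varepsilon$. The rows for the $a_i$ give $\|\lambda a_1-P^*(v)\|\le p_0\lambda^{p_0}\varepsilon$. The first row then gives $\|v-P^*(v)\|\le C_L\varepsilon$.

**Fixed point.** A unique fixed point exists by Section 2.1. The residual bound shows that $v=P^*(v)$ there, so $\|v\|\le C$. Its other blocks are
$$a_i=\lambda^{-i}v,\qquad b_0=b_1,\qquad b_i=\eta^{-1}\lambda^{1-i}\sum_{l>i}H_l(v)\quad(i\ge1).$$
Differentiating (12) at $t=1$ gives
$$\sum_lH_l(v)=p_0v-p\,\partial_tP(1,v).$$
This has norm at most $C_L$, by Lemma 3.3(d) and $p\le R$. Lemma 3.3(b) also gives $\|H_l(v)\|\le C\lambda^{l/2}$. Writing each tail as the full sum minus an initial part, we obtain $\|b_i\|\le C_L\lambda^{-i/2}$. Summing over the blocks bounds the norm of the fixed point by a constant depending only on $L$. $\square$
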